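# On Limited-Delay Coding of Individual Sequences over Discrete Memoryless Channels with Square-Root Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weissman and Merhav showed that a limited-delay code can compete with any finite set of codes having finite-memory decoders, on all individual sequences of length $N$, with distortion redundancy $O(N^{-1/3})$. György and Neu reduced this to $O(\sqrt{\ln N/N})$ and also treated noisy channels. We remove the logarithm for every known discrete memoryless channel of positive capacity, without feedback, common randomness, or additional channel uses. Specifically, for a bounded distortion measure and any $K$ codes of delay $d$ and decoder memory $s$, we construct a delay-$d$ code with a randomized encoder whose expected redundancy is
$$O\left(\sqrt{(s+1)\ln K/N}+(\ln K)^2/N\right).$$
The constant depends only on the channel and the bound on the distortion. For zero delay, this expression, truncated at one, is shown to be the exact order of the minimax redundancy for every such channel and all $N$, $K$ and $s$, in the worst case over alphabets, distortion measures and reference classes. For a fixed class and a prescribed excess distortion, the probability of exceeding it can be made exponentially small in $N$. Applications are given to scalar quantization and to zero-delay coding of finite-alphabet sequences observed through invertible memoryless noise.

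## 1 Introduction

Suppose that a deterministic sequence is to be conveyed in real time over a channel, with one channel use per source symbol. A finite class of limited-delay codes is available, and we do not know which of them suits the sequence. We seek a single code of the same delay whose distortion is close to that of the best member of the class, whatever the sequence. The per-symbol difference between the two distortions is called the redundancy.

Linder and Lugosi [8] introduced this problem for scalar quantizers and a noiseless channel. Weissman and Merhav [12, Theorem 1] considered an arbitrary class of $K$ codes whose decoders have memory $s$. At rate $R$, they obtained an expected redundancy of order $[(\ln K)(\ln K+sR)/N]^{1/3}$, together with a deviation bound exponential in $N^{2/3}$. Matloub and Weissman [9] extended the problem to noisy channels. To our knowledge, the best published rate for a fixed finite class is the $O(\sqrt{\ln N/N})$ of György and Neu [6], whose approach covers noisy channels as well. The known lower bounds are of order $N^{-1/2}$ [5, 6].

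In the first part of this work we show that, for bounded distortion and any known discrete memoryless channel (DMC) of positive capacity, an expected redundancy of order
$$
\psi(N,K,s)=\min\left\{1,\ \sqrt{\frac{(s+1)\ln K}{N}}+\frac{(\ln K)^2}{N}\right\} \tag{1}
$$
is achievable. In the second part we prove a matching converse for zero delay and the worst reference class. In that case, channel noise affects the minimax redundancy only through a constant factor.

It may seem that noise should make a logarithm unavoidable. The reference codes occupy every channel use, so each symbol spent on announcing a change of code displaces data. Without feedback, the encoder cannot tell whether an announcement was understood. A scheme that changes its code about $\sqrt N$ times, and needs an error probability of about $N^{-1/2}$ each time, thus spends about $\sqrt N\ln N$ symbols on announcements.

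Our scheme recovers this expense from the source sequence itself. Long-lasting changes of code are needed only when the distortions of the codes drift apart, and such a drift can be exploited. The decoder holds two codes, a primary and a reserve. Occasionally the encoder uses the reserve on a dyadic block, when the reserve did better on the preceding block. The announcement of this choice is only logarithmic in the length of the block. The resulting gain is quadratic in the drift, and it pays for the announcements. The pair itself, which is expensive to describe, is drawn using a lagging copy of the exponential weights and is seldom replaced.

Several ingredients come from earlier work. Exponential weighting with in-band identification of the code is from [12]. Lazy resampling of an expert, as in [4], and a randomly chosen word that signals a change of code, were used for this problem in [6]. We remove common randomness by Newman's sampling argument [10], and we track an exponentially weighted state distribution as is done in risk-sensitive control [14]. High-probability bounds for prediction with few switches, with no channel involved, appear in [1].

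Section 2 sets up the problem. Section 3 contains the coding theorem and Section 4 the converse. Applications are given in Section 5, and three technical lemmas are proved in the Appendix.

## 2 Problem Formulation

Let $W$ be a DMC with input alphabet $\mathcal Y=\{1,\dots,M\}$, finite output alphabet $\mathcal Z$, and positive capacity. We write its output as $Z_t=\phi(Y_t,V_t)$, where the $V_t$ are i.i.d. and independent of all other randomness. The source and reproduction alphabets $\mathcal X,\hat{\mathcal X}$ are arbitrary. The distortion measure $\rho$ is bounded, and is scaled to take values in $[0,1]$.

A delay-$d$ code consists of an encoder $Y_t=E_t(x^{t+d},U^t)$ and a deterministic decoder $\hat x_t=D_t(Z^t)$. Here $U_1,U_2,\dots$ are i.i.d. uniform variables known only to the encoder. Let $\mathcal F^d$ be the set of these codes. Let $\mathcal F^d_s$ be the subset for which $D_t$ depends only on $Z_{t-s}^t$.

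Fix a sequence $\mathbf x$ and a reference class $\mathcal A=\{(E^i,D^i)\}_{i=1}^K\subset\mathcal F_s^d$, driven by a randomization sequence $\mathbf U$. Our encoder uses $\mathbf U$ and a second, independent sequence; both can be extracted from a single one. Let $y_t(i)$ and $\rho_t(i)$ be the channel input and the distortion of code $i$ at time $t$, and put
$$\ell_t(i)=\mathbb E[\rho_t(i)\mid\mathbf U].$$
An encoder of delay $d$ can compute $y_t(i)$ and $\ell_t(i)$ at time $t$. The redundancy of a code with output $\hat x_1,\hat x_2,\dots$ is the random variable
$$
\Delta_N(\mathbf x)=\frac1N\left[\sum_{t=1}^N\rho(x_t,\hat x_t)-\min_i\sum_{t=1}^N\ell_t(i)\right].
$$
When $W$ is noiseless, $\ell_t(i)=\rho_t(i)$ and this is the setting of [12, Theorem 1].

The letters $c,C$ denote positive constants that depend only on $W$ and may change from line to line. In Section 3 and the Appendix, $O(\cdot)$ within a proof hides only absolute constants. For a vector $\mu$, $\|\mu\|$ is its $\ell_1$ norm, and $u^\pm=\max\{\pm u,0\}$.

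We use Hoeffding's bounds [7] in two forms. A zero-mean variable $X$ confined to an interval of length $b$ satisfies $\mathbb Ee^{uX}\le e^{u^2b^2/8}$. A sum of $n$ independent such variables is at least $r>0$ with probability at most $e^{-2r^2/(nb^2)}$.

## 3 Generic Result

**Theorem 1** *Let $W$ be a DMC of positive capacity, let $\mathcal A\subset\mathcal F^d_s$ have $K\ge2$ members, and let $N\ge1$. For every $0<\lambda\le c/(s+1+\ln K)$ there is a code in $\mathcal F^d$ such that, for all $\mathbf x$,*
$$
\ln\mathbb E\exp\{\lambda N\Delta_N(\mathbf x)\}\le C\left[\ln K+\lambda^2(s+1)N\right]. \tag{2}
$$
*In particular, there is a code in $\mathcal F^d$ such that, for all $\mathbf x$,*
$$
\mathbb E\,\Delta_N(\mathbf x)\le C\,\psi(N,K,s), \tag{3}
$$
*and for each $0<\varepsilon\le1$ there is a code in $\mathcal F^d$ such that, for all $\mathbf x$,*
$$
\Pr\{\Delta_N(\mathbf x)\ge\varepsilon\}\le K^C\exp\left\{-cN\min\left(\frac{\varepsilon^2}{s+1},\frac{\varepsilon}{\ln K}\right)\right\}. \tag{4}
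$$

*Discussion:* The code depends on $N$ and $\lambda$, and (3) and (4) generally call for different values of $\lambda$. For a fixed class and large $N$, the single choice $\lambda=N^{-1/3}$ already recovers both conclusions of [12, Theorem 1]. It gives expected redundancy $O(N^{-1/3})$ and the tail bound $\exp\{-\varepsilon N^{2/3}/2\}$ for all $\varepsilon$ above a multiple of $N^{-1/3}$. The choice $\lambda=N^{-1/2}$ gives redundancy $O(N^{-1/2})$ with an exponential tail on that scale. We make no claim of computational efficiency.

It is convenient to separate the choice among the codes from their nature. A *table* is an array $(y_t(i),\ell_t(i))\in\mathcal Y\times[0,1]$, with rows $t\le N$ and columns $i\le K$. A *switching scheme* consists of a randomized transmitter and a deterministic receiver. The transmitter chooses an index $I_t$ from the rows before $t$, and a channel input $Y_t$ from the rows up to $t$. The receiver computes an index $\hat I_t$ from $Z^t$.

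Time $t$ is *faithful* if $t>s$, $\hat I_t=I_t$, and $Y_u=y_u(I_t)$ for $t-s\le u\le t$. Let $H$ be the number of unfaithful times, and put
$$
\mathcal R=\sum_{t=1}^N\ell_t(I_t)+H-\ell^*,\qquad \ell^*=\min_i\sum_{t=1}^N\ell_t(i).
$$
Note that $\mathcal R\le2N$.

**Proposition 2** *For $K\ge 2$ and $0<\lambda\le c/(s+1+\ln K)$ there is a switching scheme such that, for every table,*
$$\ln\mathbb Ee^{\lambda\mathcal R}\le C[\ln K+\lambda^2(s+1)N].$$

*Proof of Theorem 1:* Condition on $\mathbf U$, which fixes the table. Run the scheme of Proposition 2 with parameter $2\lambda$, and output $\hat x_t=D_t^{\hat I_t}(Z^t_{t-s})$. At a faithful time the distortion equals $\rho_t(I_t)$. Hence
$$N\Delta_N\le\mathcal R+F,\qquad F=\sum_t[\rho_t(I_t)-\ell_t(I_t)].$$

The indices $I_t$ are independent of the channel noise. Given them, the $t$-th term of $F$ has mean zero and depends only on $V_{t-s}^t$. Split $F$ into $s+1$ sums of independent terms, according to $t$ modulo $s+1$. Hölder's inequality and Hoeffding's bound give $\mathbb Ee^{2\lambda F}\le e^{\lambda^2(s+1)N/2}$. The Cauchy–Schwarz inequality now yields (2).

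For (3), use Jensen's inequality with
$$\lambda=\min\left\{\sqrt{\frac{\ln K}{(s+1)N}},\ \frac{c}{s+1+\ln K}\right\}.$$
This gives the two terms of (1) and a term of order $(s+1)\ln K/N$. Since $\Delta_N\le1$, we may assume that $(s+1)\ln K/N\le 1$, and then this term is at most its square root. For (4), use Markov's inequality with $\lambda=\min\{\varepsilon/(2C(s+1)),\,c/(s+1+\ln K)\}$. □

The rest of this section proves Proposition 2. The two terminals are allowed to share randomness until subsection D.

### A  Headers

The receiver has to recognize an announcement in the midst of arbitrary data.

**Lemma 3** *There is an integer $A$, depending only on $W$, with the following property. For all $k,r\ge1$ there are a finite-valued random key, $k$ key-dependent words in $\mathcal Y^r$ (headers), and a test that maps the key and $r$ outputs into $\{0,1,\dots,k\}$, such that:*

*(i) for every fixed output word, the test returns $0$ except with probability at most $ke^{-r/A}$;*

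*(ii) if header $i$ is sent, the test returns $i$ except with probability at most $ke^{-r/A}$.*

*Proof:* As the capacity is positive, there are inputs $y_+,y_-$ and a set $O\subset\mathcal Z$ with $\alpha=W(O|y_+)-W(O|y_-)>0$. The key consists of independent uniform signs $e_{i,t}$, and header $i$ is $(y_{e_{i,1}},\dots,y_{e_{i,r}})$. The test returns the least $i$ for which
$$
\sum_{t=1}^re_{i,t}\left(1_{\{Z_t\in O\}}-\frac{W(O|y_+)+W(O|y_-)}2\right)\ge\frac{\alpha r}4,
$$
and returns $0$ if there is none.

If header $i$ is sent, the terms of the $i$-th sum are independent with mean $\alpha/2$. If instead the outputs are independent of the signs $e_{i,t}$, then given the outputs the terms are independent with mean $0$. In either case the sum falls on the wrong side of the threshold with probability at most $e^{-\alpha^2r/32}$. Take $A=\lceil32/\alpha^2\rceil$ and apply the union bound. □

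### B  The Switching Scheme

*Parameters.* Let $\kappa\le1/250$ be a small absolute constant, to be fixed by Lemmas 5 and 6. Put $\eta=2\lambda$ and $m=A+s$. Choose the integer $J$ so that $T=m2^J$ satisfies $\kappa/2<\eta T\le\kappa$, and put $h=A(2J+1)$. If $c\le\kappa/(64A)$, then
$$
J\ge4,\quad T\ge4A\ln K,\quad h+s\le3Jm\le T,\quad(h+s)^2\le9mT,\quad\eta m\le2^{-J}. \tag{5}
$$

Divide time into $n=\lfloor N/(h+T)\rfloor$ *frames*. The scheme acts arbitrarily on the remaining times, of which there are fewer than $2T$. Each frame has a *prefix* of length $h$, followed by a *body* of length $T$. For $0\le j\le J$, the body is partitioned into $2^{J-j}$ consecutive *blocks of level $j$*, each of length $m2^j$.

*States and weights.* In each frame the transmitter has a state $\Gamma=(a,b,\iota)$, with $1\le a,b\le K$ and $\iota\in\{1,2\}$. If $\iota=1$, then $a$ is the *primary* and $b$ is the *reserve*. If $\iota=2$, the roles are reversed.

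The transmitter also keeps two probability vectors, both determined by the past rows of the table: the exponential weights $p$, and a lagging copy $q$. Both are initially uniform. At the start of each frame the ratios $\sigma_i=q_i/p_i$ will lie in $[0.99,1.01]$. Define
$$
g(x,y)=x-\frac{x^2}{y}+\frac{y^2}{2x},
$$
$$
\mu_{p,q}(a,b,1)=q_aq_b\,g(\sigma_a,\sigma_b),\qquad \mu_{p,q}(a,b,2)=q_aq_b\,g(\sigma_b,\sigma_a).
$$
On $[0.98,1.02]^2$, $g$ decreases in $x$, increases in $y$, and takes values in $[0.4,0.6]$. Thus $\|\mu_{p,q}\|\le1.2$. Also, for each pair $(a,b)$, the numbers
$$o_\iota=\frac{\mu_{p,q}(a,b,\iota)}{\mu_{p,q}(a,b,1)+\mu_{p,q}(a,b,2)}$$
exceed $1/4$. Initially $\mu_{p,q}$ is the uniform distribution, and the first state is drawn from it.

*Within a frame.* The terminals jointly draw a uniformly random block of level $0$, independently for each frame. For $0\le j<J$, let $B_j$ be the level-$j$ block containing it. If $B_j$ is the left half of a block of level $j+1$, call the right half $B_j'$ *open*. Open blocks are disjoint, and each right half of level $j$ is open with probability $2^{j-J}$.

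Let $\delta_\iota(B)$ be the sum over $t\in B$ of $\ell_t(\text{reserve})-\ell_t(\text{primary})$. For $0\le j\le J$ put
$$
w_j=\tfrac16\left(2^{-j/2}+2^{(j-J)/2}\right),\qquad\beta_j=\sum_{i=j+1}^Jw_i\le1 .
$$
At the start of an open block $B'_j$, the transmitter *activates* it with probability
$$
\frac{\beta_j\,\delta_\iota(B_j)^-}{4o_\iota\,m2^j}\le1. \tag{6}
$$
Let $\xi_j$ indicate that a block of level $j$ is activated. The index $I_t$ is the reserve on activated blocks and the primary elsewhere. We *charge* the frame the amount
$$
\Lambda=\sum_{t\in\text{frame}}\ell_t(I_t)+2m\sum_{j<J}(j+1)\xi_j .
$$

*Between frames.* The state is updated by means of the following variant of maximal coupling.

**Lemma 4** *Let $\nu,\mu$ be positive measures on a finite set, and let $\vartheta\ge1$ satisfy $\|\nu\|+(\vartheta-1)\|(\nu-\mu)^+\|\le\|\mu\|$. Then there is a transition kernel $P$ such that, for all $\gamma'$,*
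$$\sum_\gamma\nu(\gamma)P(\gamma'|\gamma)\,\vartheta^{1\{\gamma'\ne\gamma\}}\le\mu(\gamma').$$

*Proof:* Stay at $\gamma$ with probability $\min\{1,\mu(\gamma)/\nu(\gamma)\}$. Otherwise move to a point drawn proportionally to $(\mu-\nu)^+$. The hypothesis says that $\vartheta\|(\nu-\mu)^+\|\le\|(\mu-\nu)^+\|$. The left side is therefore at most $\min\{\nu,\mu\}+(\mu-\nu)^+=\mu$ at $\gamma'$. □

At the end of a frame, let $S_i$ be the sum of $\ell_t(i)$ over the frame, and compute
$$
z=\sum_ip_ie^{-\eta S_i},\qquad p_i'=\frac{p_ie^{-\eta S_i}}z,\qquad\nu(\gamma)=z\,\mu_{p,q}(\gamma)\,\mathbb E[e^{\eta\Lambda}\mid\Gamma=\gamma].
$$
The expectation is over the open blocks and the activations, so $\nu$ is determined by the rows seen so far. Since $0\le\eta S_i\le2\kappa$, the ratios $q_i/p'_i$ lie in $[0.98,1.02]$. The next two lemmas are proved in the Appendix.

**Lemma 5** *There is an absolute constant $C_0$ such that, if $\kappa$ is small enough, the following holds for each pair $(a,b)$. With $\nu_\iota=\nu(a,b,\iota)$ and $\mu_\iota=\mu_{p',q}(a,b,\iota)$,*
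$$
\nu_1+\nu_2+\left(e^{\eta(h+s)}-1\right)\sum_\iota|\nu_\iota-\mu_\iota|\le(1+C_02^{-J})(\mu_1+\mu_2). \tag{7}
$$

**Lemma 6** *If $\kappa$ is small enough, there is a probability vector $q'$ with all $q_i'/p_i'\in[0.99,1.01]$ such that*
$$
\|\mu_{p',q}\|+(e^{3\eta T}-1)\|\mu_{p',q}-\mu_{p',q'}\|\le\|\mu_{p',q'}\|.
$$

The state is updated in two steps, with fresh private randomness.

1. Keep $(a,b)$ fixed, and update $\iota$ by the kernel of Lemma 4 from $\nu(a,b,\cdot)$ to $(1+C_02^{-J})\mu_{p',q}(a,b,\cdot)$, with $\vartheta=e^{\eta(h+s)}$. Charge $h+s$ if the state moves.
2. Update the whole state by the kernel of Lemma 4 from $\mu_{p',q}$ to $\mu_{p',q'}$, with $\vartheta=e^{3\eta T}$. Charge $3T$ if the state moves.

The next frame starts with the vectors $(p',q')$.

*Transmission.* The transmitter sends $Y_t=y_t(I_t)$, except for the three kinds of header below. Each potential header has its own independent key.

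| Header | Position | Messages | Sent in frame $f$ when |
|---|---|---|---|
| Pair | the body | the $K^2$ values of $(a,b)$ | $(a,b)$ has changed, or $f\equiv1\pmod{2^J}$ |
| Role | the prefix | the two values of $\iota$ | $\iota$ has changed, or $f\equiv1\pmod J$ |
| Block | the first $A(j+1)$ times of $B_j'$ | one message | $B_j'$ is activated and no pair header is sent |

The receiver applies the corresponding test at the end of every body, every prefix, and every header position in an open block. It stores a pair and a role, and overwrites either one whenever its test returns a nonzero value. After a nonzero block test, $\hat I_t$ is the stored reserve until the end of that block. At all other times $\hat I_t$ is the stored primary.

### C  Performance Analysis

*The charges.* Let $\Theta_f$ be the total charge for the first $f$ frames and the updates that follow them. Let $z_f$ be the value of $z$ in frame $f$. By induction on $f$,
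$$
\mathbb E\left[e^{\eta\Theta_f}1_{\{\Gamma_{f+1}=\gamma\}}\right]\le\frac{(1+C_02^{-J})^f}{z_1\cdots z_f}\,\mu_{p,q}(\gamma),
$$
where $(p,q)$ are the vectors at the start of frame $f+1$. Indeed, given the current state, the charge $\Lambda$ is independent of the past and of the next update. Multiplication by $e^{\eta\Lambda}$ therefore turns $\mu_{p,q}$ into $\nu/z$, and the two applications of Lemma 4 complete the step.

The product $z_1\cdots z_n$ telescopes and is at least $e^{-\eta\ell^*}/K$. Thus
$$
\mathbb Ee^{\eta(\Theta_n-\ell^*)}\le1.2K\exp\{C_0n2^{-J}\}. \tag{8}
$$

*Times lost to signalling.* Call the following times *spoiled*:

- a frame that carries a pair header, and the next $s$ times (at most $3T$ in all);
- a prefix that carries a role header, and the next $s$ times ($h+s$ in all);
- for an activated block of level $j$, its header position, the $s$ times after that position, and the $s$ times after the block (at most $2m(j+1)$ in all).

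If $t$ lies in a frame and is not spoiled, then $t>s$, the interval $[t-s,t]$ contains no header symbol, and $I_u$ is constant on it. Such a time is faithful provided that $\hat I_t=I_t$.

The charges cover all spoiled times except those caused by the periodic headers. By (5), these number at most
$$3T\lceil n/2^J\rceil+(h+s)\lceil n/J\rceil\le6mn+4T.$$

*Times lost to channel errors.* Ignore the block tests in frames that carry a pair header, as those frames are spoiled. At an unspoiled time, $\hat I_t\ne I_t$ can occur only because of an erroneous test. Owing to the periodic headers, an error affects at most $r$ times, where $r=2T2^J$ for a pair test, $r=2TJ$ for a role test, and $r=m2^j$ for a block test of level $j$. Let $\mathcal E$ be the sum of $r$ over the erroneous tests. Allowing $4T$ for the times after the last frame, we have
$$
\mathcal R\le(\Theta_n-\ell^*)+\mathcal E+6mn+8T. \tag{9}
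$$

Condition on the open blocks and on the private randomness of the transmitter. This determines which headers are sent. Apart from the pair tests in frames with no pair header, the tests use disjoint sets of channel uses and independent keys, so their errors are independent. The keys of the excepted tests do not influence the outputs. Given all outputs and all other keys, those tests too err independently, with the probability bounded in Lemma 3(i). Hence
$$\ln\mathbb Ee^{\eta\mathcal E}\le\sum\epsilon\,(e^{\eta r}-1),$$
where the sum is over all potential tests and $\epsilon$ is the error bound of Lemma 3.

By (5), the pair test, the role test and the block tests of one frame contribute, respectively, at most
$$
K^2e^{-T/A}e^{2\kappa2^J}\le e^{-2^J/4}\le4\cdot2^{-J},\qquad 2e^{-2J-1}e^{2\kappa J}\le2^{-J},
$$
$$
\sum_{j<J}e^{-j-1}\cdot2\cdot2^{j-J}\le3\cdot2^{-J}.
$$
So $\ln\mathbb Ee^{\eta\mathcal E}\le8n2^{-J}$.

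Finally, $\eta mn\le n2^{-J}\le Nm/T^2=O(\lambda^2mN)$. Combining these estimates with (8) and (9) by the Cauchy–Schwarz inequality gives
$$
\ln\mathbb Ee^{\lambda\mathcal R}\le\Psi:=C[\ln K+\lambda^2(s+1)N]. \tag{10}
$$

### D  Removing the Common Randomness

Round each $\ell_t(i)$ up to a multiple of $1/N$. This costs at most $1$ in $\mathcal R$ and leaves at most $(M(N+1))^{KN}$ tables. Put
$$
k=\left\lceil e^{4\lambda N}KN\ln(M(N+1))\right\rceil,\qquad N_0=A\lceil\ln k+2\lambda N\rceil.
$$
Since $\lambda\le1$ and $\lambda\ln(N+1)\le\lambda\sqrt N\le1+\lambda^2N$, we have $\lambda N_0\le C(\ln K+\lambda^2N)$. If $N_0\ge N$, the proposition follows from $\mathcal R\le2N$.

Otherwise, run the above scheme on the times $N_0+1,\dots,N$. Let $\mathcal R'$ be its value of $\mathcal R$, and let $\omega$ be its common randomness. For each table, $\mathbb E[e^{\lambda\mathcal R'}|\omega]$ lies in $[0,e^{2\lambda N}]$ and has mean at most $e^\Psi$. Draw $k$ independent copies of $\omega$. By Hoeffding's bound, the average over the copies exceeds $e^\Psi+1$ with probability at most $(M(N+1))^{-2KN}$. Hence there is a fixed list $\omega_1,\dots,\omega_k$ whose average is at most $e^\Psi+1$ for all tables simultaneously.

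The transmitter chooses a member of the list uniformly, and sends its index in the first $N_0$ channel uses. By Lemma 3(ii), some fixed key makes the average error probability at most $e^{-2\lambda N}$. The receiver is now deterministic, and
$$
\mathbb Ee^{\lambda\mathcal R}\le1+e^{\lambda(2N_0+1)}(e^\Psi+1).
$$
This proves Proposition 2. □

## 4 A Matching Converse for Zero Delay

Define the minimax redundancy
$$
\Delta^*(N,K,s)=\sup\ \inf_{(E,D)\in\mathcal F^0}\ \max_{\mathbf x}\ \mathbb E\Delta_N(\mathbf x).
$$
The supremum is over finite alphabets $\mathcal X,\hat{\mathcal X}$, distortion measures with values in $[0,1]$, and classes of at most $K$ codes in $\mathcal F^0_s$.

**Theorem 7** *For every DMC of positive capacity and all $N\ge1$, $K\ge2$, $s\ge0$,*
$$c\,\psi(N,K,s)\le\Delta^*(N,K,s)\le C\,\psi(N,K,s).$$

The first term of $\psi$ comes from many codes that are all optimal for one random source, but that differ on its realizations. The second comes from the time needed to name a good code.

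By a *block code* of length $L$ we mean a deterministic zero-delay code for $L$ source letters. A *relabeling* is a pair of bijections, of $\mathcal X$ and of $\hat{\mathcal X}$, that preserves $\rho$. The following lemma is proved in the Appendix.

**Lemma 8** *For every integer $S\ge1$ there are a length $L\in[cS,S]$, finite alphabets, a $\{0,1\}$-valued $\rho$, and a set $\Omega\subset\mathcal X^L$ such that:*

*(i) some random relabeling maps each fixed member of $\Omega$ to a uniformly distributed member of $\Omega$;*

*(ii) for $X$ uniform on $\Omega$, some block code of minimum expected distortion has $\operatorname{Var}e(X)\ge cL^2$, where $e(X)$ is its expected cumulative distortion given $X$.*

*Proof of Theorem 7:* The upper bound is (3). We prove the lower bound for each term separately.

*The first term.* Apply Lemma 8 with $S=\min\{s+1,N\}$. Put
$$n=\lfloor N/L\rfloor,\qquad r=\min\{n,\lfloor\log_2K\rfloor\},\qquad n'=\lfloor n/r\rfloor.$$
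Let the source consist of $r$ segments, each made of $n'$ independent uniform members of $\Omega$. Pad it to length $N$ with a new letter of zero distortion.

Every zero-delay code has expected distortion at least $rn'\,\mathbb Ee(X)$ on this source. Indeed, given its randomization and all source letters and channel outputs of earlier blocks, it acts on the current block as a block code. This is the classical argument for memoryless sources (cf. [3]).

For a relabeling $\pi$, apply the optimal block code to $\pi(x)$ and apply $\pi^{-1}$ to its output. The resulting code has decoder memory at most $L-1\le s$ and distortion $e(\pi(x))$. For each segment, draw two independent sequences of $n'$ independent relabelings. The reference class consists of the $2^r\le K$ ways of choosing one of the two sequences in each segment.

For any realization of the source, the two choices in a segment incur distortions $\Sigma,\Sigma'$ that are independent sums of $n'$ independent copies of $e(X)$. Their minimum has mean $n'\,\mathbb Ee(X)-\frac12\mathbb E|\Sigma-\Sigma'|$. The variable $Q=(\Sigma-\Sigma')/L$ has $\mathbb EQ^2\ge cn'$ and $\mathbb EQ^4\le3n'^2$. By Hölder's inequality,
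$$\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}\ge c\sqrt{n'}.$$
Some fixed choice of the relabelings does at least as well as the average. Since $rn'\ge N/(4L)$,
$$
\Delta^*\ge\frac{c\,rL\sqrt{n'}}N\ge c\sqrt{\frac{rL}N}\ge c\min\left\{1,\sqrt{\frac{(s+1)\ln K}N}\right\}. \tag{11}
$$

*The second term.* We slow down the halving construction of prediction theory (cf. [2]). Now let $r=\lfloor\min\{\frac12\log_2K,\sqrt N\}\rfloor$. We claim that $\Delta^*\ge c\min\{1,(\ln K)^2/N\}$. If $r<16\log_2M$, then $\min\{N,(\ln K)^2\}\le C$ and the claim follows from (11). Otherwise put $L=\lfloor r/(16\log_2M)\rfloor$, and note that $rL\le N$.

Source letters are subsets of $\{1,\dots,K\}$, reproduction letters are its elements, and $\rho(x,\hat x)=1_{\{\hat x\notin x\}}$. Reference code $i$ always outputs $i$. Let $G_0$ be the full set, and obtain $G_j$ by retaining each element of $G_{j-1}$ independently with probability $1/2$. The source repeats each of $G_1,\dots,G_r$ for $L$ times, and is then padded with $G_0$. Some reference code has zero distortion unless $G_r$ is empty. That event has probability $(1-2^{-r})^K\le e^{-2^r}\le1/8$.

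Fix any zero-delay code and condition on its randomization. Let $Y$ be the channel inputs up to time $(j-1)L$. Let $a_i$ be the indicator of $i\in G_{j-1}$, and let $a_i'=a_ie_i$ be that of $i\in G_j$. The $a_i$ are independent, and the $e_i$ are fair coins independent of $(Y,G_{j-1})$. The usual tensorization argument (cf. [11]) gives
$$
I(G_j;Y)=\sum_iI(a_i';Y,a'^{\,i-1})\le\sum_iI(a_i',e_i;Y,a^{i-1})=\frac12\sum_iI(a_i;Y,a^{i-1})=\frac12I(G_{j-1};Y).
$$
The next $L$ inputs add at most $L\ln M$ to the mutual information. By induction, $I(G_j;Y^{jL})\le2L\ln M$, and hence $I(G_j;\hat x_t)\le2L\ln M$ for $(j-1)L<t\le jL$.

Under the product of the marginals, the event $\{\hat x_t\in G_j\}$ has probability $2^{-j}$. The data processing inequality for divergence therefore gives
$$I(G_j;\hat x_t)\ge(j\Pr\{\hat x_t\in G_j\}-1)\ln2.$$
For $j>r/2$ it follows that $\Pr\{\hat x_t\in G_j\}\le(r/8+1)/j\le1/2$. The expected distortion of the code is thus at least $rL/4$, while that of the best reference code is at most $rL/8$. Therefore $\Delta^*\ge rL/(8N)\ge cr^2/N$, which proves the claim. □

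## 5 Applications

### A  Scalar Quantizers

Let $\mathcal X=\hat{\mathcal X}=[0,1]$ with squared error. Let $\mathcal Q$ be the class of all time-invariant codes given by a measurable map $[0,1]\to\mathcal Y$ and a map $\mathcal Z\to[0,1]$. Over a noiseless channel these are the $M$-level scalar quantizers. For that case the redundancy is $O(N^{-1/3}\ln N)$ in [12] and $O(N^{-1/2}\ln N)$ in [6].

**Corollary 9** *For every DMC of positive capacity and $N\ge2$, there is a zero-delay code whose expected redundancy relative to $\mathcal Q$ is at most $C\sqrt{\ln N/N}$ for all $\mathbf x$.*

*Proof:* Take the $(N+1)^{|\mathcal Z|}$ decoders $D$ with values in $\{0,1/N,\dots,1\}$. Pair each with the encoder that minimizes $\sum_zW(z|y)(x-D(z))^2$ over $y$. Rounding a decoder to this grid increases the per-letter distortion by at most $2/N$, and passing to the matched encoder cannot increase it. Apply (3) with $s=0$. □

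### B  Sequences Corrupted by Noise

Let $\mathcal X$ be finite. Suppose that all encoders observe only the output $\tilde X_1,\tilde X_2,\dots$ of a memoryless channel fed with $\mathbf x$, whose transition matrix $\Pi$ is known and invertible. Distortion is still measured against $\mathbf x$. Put $b=\max_u\sum_a|\Pi^{-1}(u,a)|\ge1$.

**Corollary 10** *For every DMC of positive capacity and any $K\ge2$ codes in $\mathcal F_s^0$, there is a zero-delay code such that, for all $\mathbf x$,*
$$
\frac1N\left[\mathbb E\sum_{t=1}^N\rho(x_t,\hat x_t)-\min_i\mathbb E\sum_{t=1}^N\rho_t(i)\right]\le Cb\,\psi(N,K,s).
$$

The corresponding result of [12, Theorem 5] is a deviation bound at the scale $N^{-1/4}$, for sliding-window codes and a noiseless link. It allows positive delay, which Corollary 10 does not.

*Proof:* We use an unbiased estimate of the distortion, as in [12, 13]. Given $\mathbf U$ and $\tilde X^{t-1}$, let $\ell_t(i;a,u)$ be the expected distortion of code $i$ at time $t$ if $x_t=a$ and $\tilde X_t=u$. Put
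$$
\hat\ell_t(i)=\sum_{a,u}\Pi^{-1}(\tilde X_t,a)\,\Pi(a,u)\,\ell_t(i;a,u)\in[-b,b].
$$
Run the scheme of Proposition 2 on the table with entries $(\hat\ell_t(i)+b)/(2b)$.

We have $\mathbb E\,\Pi^{-1}(\tilde X_t,a)=1_{\{a=x_t\}}$, and $I_t$ depends only on $\tilde X^{t-1}$ and the randomization. Hence $\mathbb E\hat\ell_t(I_t)=\mathbb E\rho_t(I_t)$, and likewise for each fixed $i$. The expected cumulative distortion is thus at most
$$
\mathbb E\Big[\sum_t\hat\ell_t(I_t)+H\Big]\le\mathbb E\min_i\sum_t\hat\ell_t(i)+2b\,\mathbb E\mathcal R\le\min_i\mathbb E\sum_t\rho_t(i)+2b\,\mathbb E\mathcal R .
$$
Conclude as in the proof of (3). □

## Appendix: Proofs of the Technical Lemmas

*Proof of Lemma 5:* Fix $(a,b)$, and let $\iota$ be random with distribution $(o_1,o_2)$. Write
$$\delta=\delta_1=-\delta_2,\qquad\theta=S_b-S_a,\qquad\bar S=(S_a+S_b)/2.$$
Then
$$
\Lambda-\bar S=(-1)^\iota\frac\theta2+X,\qquad X=\sum_{j<J}X_j,\qquad X_j=\xi_j\left[\delta_\iota(B_j')+2m(j+1)\right],
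$$
with $|\theta|\le2T$ and $|X|\le3T$. Let $Q_j$ be the sum of $\delta(B)^2$ over the blocks of level $j$, and put $G=\sum_{j=0}^Jw_jQ_j$. Note that $Q_0\le mT$.

We first bound the mean of $X$. Let $B,B'$ be the left and right halves of a block of level $j+1$. By (6), the probability that the role is $\iota$ and that $B'$ is activated equals $\beta_j\delta_\iota(B)^-/(4T)$. Summing over $\iota$,
$$
\mathbb EX=\frac1{4T}\sum_{j<J}\beta_j\sum_{(B,B')}\left[-\delta(B)\delta(B')+2m(j+1)|\delta(B)|\right]. \tag{A 1}
$$

Since $2\sum_{(B,B')}\delta(B)\delta(B')=Q_{j+1}-Q_j$, summation by parts shows that the first terms of (A 1) add up to
$$
-\frac{G-(w_0+\beta_0)Q_0}{8T}\le-\frac G{8T}+\frac m6 .
$$
For the second terms, use
$$2m(j+1)|\delta|\le\frac{w_j\delta^2}4+\frac{4m^2(j+1)^2}{w_j}$$
and $w_j\ge2^{-j/2}/6$. There are $2^{J-j-1}$ pairs $(B,B')$ at level $j$, so these terms add up to at most $G/(16T)+3m\sum_j(j+1)^22^{-j/2}$. Hence
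$$
\mathbb EX\le-\frac G{16T}+O(m). \tag{A 2}
$$

Next we bound the second moment. Each right half of level $j$ is open with probability $2^{j-J}$, so $\mathbb EX_j^2\le2\cdot2^{j-J}Q_j+8m^2(j+1)^2$. By the Cauchy–Schwarz inequality and $2^{(j-J)/2}\le6w_j$,
$$
\mathbb EX^2\le3\sum_{j<J}2^{(J-j)/2}\,\mathbb EX_j^2\le36G+O(mT).
$$
Also $\theta^2\le2Q_J+2h^2\le12G+18mT$ by (5). Thus
$$
v:=\theta^2+\mathbb EX^2=O(G+mT). \tag{A 3}
$$

We now compare the two measures. Let $x=\sigma_a$, $y=\sigma_b$, and
$$\bar g(x,y)=g(x,y)+g(y,x)=x+y-\frac{x^2}{2y}-\frac{y^2}{2x}.$$
Inequality (7) is homogeneous, so we may divide $\nu_\iota$ and $\mu_\iota$ by $ze^{\eta\bar S}q_aq_b\,\bar g(x,y)$. Recall that $q_i/p_i'=\sigma_ize^{\eta S_i}$, and note that $g$ is homogeneous of degree one. With $u=\eta\theta/2$, the normalized quantities are
$$
\nu_\iota=o_\iota\,\mathbb E[e^{\eta(\Lambda-\bar S)}\mid\iota],\qquad\mu_1=\frac{g(xe^{-u},ye^{u})}{\bar g(x,y)},\qquad\mu_2=\frac{g(ye^{u},xe^{-u})}{\bar g(x,y)}.
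$$
All arguments of $g$ here lie in $[0.98,1.02]$, so $\mu_1+\mu_2\ge2/3$.

Differentiation gives $x\,\partial_x\bar g=g(x,y)$ and $y\,\partial_y\bar g=g(y,x)$. By Taylor's theorem in $u$,
$$
\mu_1+\mu_2\ge1+(o_2-o_1)u-O(u^2),\qquad|\mu_\iota-o_\iota|=O(|u|).
$$
On the other hand, $\eta|\Lambda-\bar S|\le4\kappa\le1$. For $|r|\le1$ we have $e^r\le1+r+r^2$ and $|e^r-1|\le2|r|$. Therefore
$$
\nu_1+\nu_2\le1+(o_2-o_1)u+\eta\,\mathbb EX+O(\eta^2v),\qquad|\nu_\iota-o_\iota|=O(\eta\sqrt v).
$$

By (5), the last term on the left of (7) is $O(\eta^2(h+s)\sqrt v)=O(\eta^2(v+mT))$. By (A 2) and (A 3), the left side of (7) thus exceeds $\mu_1+\mu_2$ by at most
$$
\eta\,\mathbb EX+O(\eta^2(v+mT))\le-\frac{\eta G}T\left(\frac1{16}-O(\kappa)\right)+O(\eta m).
$$
For small $\kappa$ the first term is nonpositive, and the second is $O(2^{-J})$. □

*Proof of Lemma 6:* In this proof let $\sigma_i=q_i/p_i'$. Since $\sum_iq_i/\sigma_i=1$, the definition of $g$ gives
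$$
\|\mu_{p',q}\|=\sum_ip_i'f(\sigma_i),\qquad f(\sigma)=2\sigma^2-\sigma^3 .
$$
On $[0.98,1.02]$ we have $f''\le-1$.

We modify $q$ by transfers of mass from a donor $i$ to a recipient $k$. While some $\sigma_i>1.01$, choose $k$ with $\sigma_k<1$, and transfer until $\sigma_i=1.01$ or $\sigma_k=1$. Then, while some $\sigma_k<0.99$, choose $i$ with $\sigma_i>1$, and transfer until $\sigma_k=0.99$ or $\sigma_i=1$. A partner always exists, because $\sum_ip_i'\sigma_i=1$. Each transfer makes an index ineligible for the rest of its phase. The procedure therefore ends, at a vector $q'$ with all ratios in $[0.99,1.01]$.

Throughout a transfer $\sigma_i-\sigma_k\ge0.01$. Hence $\|\mu\|$ increases at rate $f'(\sigma_k)-f'(\sigma_i)\ge0.01$ per unit of mass transferred.

On the other hand, $\mu(a,b,\iota)$ is $p_a'p_b'$ times a fixed polynomial in $(\sigma_a,\sigma_b)$. A transfer of mass $\epsilon$ changes the ratios by amounts whose $p'$-weighted absolute sum is $2\epsilon$, so it moves $\mu$ by $O(\epsilon)$ in norm. Consequently
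$$\|\mu_{p',q'}\|-\|\mu_{p',q}\|\ge c_0\|\mu_{p',q'}-\mu_{p',q}\|$$
for an absolute constant $c_0>0$. It suffices to take $e^{3\kappa}-1\le c_0$. □

*Proof of Lemma 8:* Put $u=A\lceil4\ln M+1\rceil$, $\alpha=1/(8u)$ and $l=\lfloor S/(u+1)\rfloor$.

Suppose first that $l\ge3$ and $M^l\ge1/\alpha$. Let $L=(u+1)l$. A source block is specified by a vector $w=(w_1,\dots,w_{2u})$ of residues modulo $M^{4l}$, and by an index $b$ modulo $2u$. Its first $ul$ letters equal $w$ and incur no distortion. Its last $l$ letters equal $(w,b)$, and each incurs distortion one unless it is reproduced as $(b,w_b)$.

Property (i) holds for the relabeling that adds independent uniform residues to the coordinates of $w$ and shifts all indices by a uniform amount. It acts on the reproduction letters in the same way.

Take an optimal block code and write $e=l(1-\chi)$. Here $\chi(w,b)$ is the probability of correct reproduction, averaged over the last $l$ times. By Lemma 3 with a suitable fixed key, $w_1$ can be sent in $ul$ channel uses with average error probability at most $1/2$. Optimality therefore implies $\mathbb E\chi\ge1/(4u)=2\alpha$.

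Fix the first $ul$ channel inputs. For each of their $M^l$ continuations, at most $1/\alpha$ reproduction letters have time-averaged probability at least $\alpha$. Together these letters form a list of size at most $M^l/\alpha\le M^{2l}$. If $\chi(w,b)\ge\alpha$ for $u$ values of $b$, then $u$ of the pairs $(b,w_b)$ lie in one such list. By the union bound, this has probability at most
$$
M^{ul}\cdot2^{2u}\cdot(M^{-2l})^u=(4M^{-l})^u\le\tfrac12 .
$$
Hence $\Pr\{\chi<\alpha\}\ge1/4$, and $\operatorname{Var}e(X)\ge l^2\alpha^2/4\ge cL^2$.

In the remaining case $S\le C$, and we take $L=1$. Let $\Omega=\mathcal X=\hat{\mathcal X}=\{0,1,\dots,M\}$, with Hamming distortion, and let the relabeling be a uniform cyclic shift. For any block code, the probabilities of correct reproduction of the $M+1$ letters add up to at most $\sum_z\max_yW(z|y)$. This value is at least one. It is attained by sending each letter $x\ge1$ as itself and decoding by maximum likelihood among $1,\dots,M$. This optimal code has $e(0)=1$ and $\mathbb Ee(X)\le1-1/(M+1)$. Hence $\operatorname{Var}e(X)\ge(M+1)^{-3}$. □
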